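# Optimal Off-Policy Selection from Reused Logs: Betting and Arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy selection when each candidate policy may be designed after seeing the earlier decisions made on the same log. We determine the optimal single-policy regret, up to logarithmic factors, for every sample size, every number of candidates, and every distribution of the comparator's importance-weighted reward. The upper bound is attained by a polynomial-time rule that needs no moment information and certifies the value of its choice. The lower bound holds distribution by distribution. For polynomial tails, reuse is free at tail index three and above, and polynomially costly below it. Under a variance bound $V\ge1$, the optimal regret changes from $(V/n)^{1/2}$ to $(V/n)^{2/5}$. This loss already occurs in two-step reinforcement learning. In contextual bandits it can be avoided, but not by any rule that looks only at importance-weighted rewards.

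## 1. Introduction

A log of interactions is expensive to collect and is seldom used once. An engineer or a search procedure proposes a policy, checks on the log whether it beats the incumbent, and uses the answer to design the next proposal. We ask how well one can select policies inside this loop.

Suppose the log contains $n$ independent interactions of a behavior policy $\pi_{\rm ref}$. A policy $\pi$ assigns each interaction a nonnegative *score* $Y^\pi$, its importance-weighted reward. For a contextual bandit with context $x$, action $a$ and reward $r\in[0,1]$,
$$
Y^\pi=\frac{\pi(a|x)}{\pi_{\rm ref}(a|x)}\,r,\qquad \mu(\pi)\triangleq\mathbb E[Y^\pi].
$$
For a trajectory, the weight is the product of the per-step ratios. The mean $\mu(\pi)$ is the value of $\pi$ when never-logged actions are credited with no reward.

Ryu, Kwon, Koppe and Jun (2025) gave a betting rule, PUB, for selecting among candidates fixed in advance. Its regret against each candidate is $\tilde O(\sqrt{\mathbb V[Y^\pi]/n}+\mu(\pi)/n)$. This is a *single-policy* guarantee: the other candidates may have arbitrarily heavy tails, and no variance need be known. Its union bound, however, does not apply once candidates depend on earlier decisions.

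Adaptive data analysis addresses such feedback. For bounded queries, Gribelyuk et al. (2026) recently showed that polynomially many adaptive queries can be answered at nearly the nonadaptive accuracy. Importance weights are unbounded, and we show that this changes the answer.

| Comparator's score | Fixed candidates | Adaptive, general logs | Adaptive, bandit logs (upper bound) |
|---|---|---|---|
| Constant | $n^{-1}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| Tail index $p\ge3$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Tail index $2\le p<3$ | $n^{-1/2}$ | $n^{-2(p-1)/(3p-1)}$ | $n^{-1/2}$ |
| Tail index $1<p<2$ | $n^{-(p-1)/p}$ | $n^{-2(p-1)/(3p-1)}$ | $n^{-(p-1)/p}$ |

*Table 1. Regret with at least $n^{2/3}$ candidates, ignoring logarithms. Tail index $p$ means $\mathbb P(Y>y)\asymp y^{-p}$ as $y\to\infty$. The first two columns of rates are tight.*

**Contributions.** We prove three results.

1. We give a rule, Pessimism via Arbitrage between Blocks (PAB), whose regret is the sum of two explicit functionals of the comparator's score (Theorem 3.2). The first is the smoothed-variance term of PUB. The second measures the cost of reuse.
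2. We show that this sum cannot be improved for any score distribution, beyond logarithmic factors (Theorem 4.1). The case of two candidates also shows that PUB's bound is nearly optimal among score-based rules. This bears on the optimal-rate question raised by Ryu et al.
3. For contextual bandits, PAB can use the probabilities of actions that were not taken. It then keeps PUB's rate up to an additive $\tilde O(n^{-2/3})$ (Theorem 3.3). This addition is necessary even for a comparator of zero variance.

Appendix A discusses earlier work and the ideas we take from it.

**Notation.** We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The integral of $f$ under a measure $P$ is $P[f]$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\ln(nT/\delta)$.

## 2. Problem Setting

The selector holds $n$ independent observations from an unknown law $P$. In rounds $t=1,\dots,T$, a proposer submits a policy $\pi_t$, identified with a measurable score $Y^{\pi_t}\ge0$ of mean at most one. The selector then announces a *leader* $\hat\pi_t\in\{\pi_1,\dots,\pi_t\}$ and a *certificate* $\hat\nu_t$, a lower bound on the leader's value. The proposer may know $P$ and may randomize. It sees the log only through these announcements.

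We call this the *general model*. In the *bandit model*, observations are triples $(x,a,r)$ with a finite action set, and the selector can evaluate $\pi_{\rm ref}(\cdot|x)$ and $\pi_t(\cdot|x)$ at logged contexts.

For $Y\ge0$ with mean $\mu\in(0,1]$, let
$$
\mathsf v(s)\triangleq\mathbb E\Big[\frac{(Y-\mu)^2}{s+Y-\mu}\Big],\qquad
\mathsf t(M)\triangleq\mathbb E[(Y-M)_+],\qquad
\zeta_n(M)\triangleq\frac{M\sqrt T}{n}\wedge\mu^{1/3}\Big(\frac Mn\Big)^{2/3}.
$$
Our two functionals are
$$
\rho_n(Y)\triangleq\inf_{s\ge2\mu}\Big\{\mathsf v(s)+\frac sn\Big\},\qquad
\kappa_{n,T}(Y)\triangleq\inf_{M\ge\mu}\big\{\mathsf t(M)+\zeta_n(M)\big\}.
$$
Both scale linearly with $Y$. Up to constants and logarithms, $\rho_n$ is the smoothed-variance bound of Ryu et al., with their betting fraction equal to $\mu/s$.

To interpret $\kappa$, note that for $\alpha>0$,
$$
\alpha\ge\zeta_n(M)\iff \alpha\ge\frac Mn\sqrt{T\wedge\frac\mu\alpha},\tag{2.1}
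$$
and equality holds on one side exactly when it holds on the other. At accuracy $\alpha$, the leader may have to change $k=T\wedge(\mu/\alpha)$ times. These changes can expose about $\sqrt k$ observations, and any value carried by so few observations is lost.

## 3. Adaptive Off-Policy Selection

We first construct a test that survives adaptive reuse, and then build the selector from it. Proofs are in Appendix B.

### 3.1 A Reusable Betting-Based Test

To treat both models together, write an observation as $(x,a,r)$. Here $a\sim\pi_{\rm ref}(\cdot|x)$, and $r$ lies in a known set $\mathcal R$ with $|\mathcal R|\le n+1$. In the general model, $x$ is the whole observation, while $a$ and $r$ each take one value. In the bandit model, we round rewards down to multiples of $1/n$.

A *query* is a function $u$ with values in $[-1,1]$, together with a number $B\in(0,1]$ such that
$$
\sum_a\pi_{\rm ref}(a|x)\max_r|u(x,a,r)|\le B\quad\text{for all }x.
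$$
The tester answers $+1$ or $-1$ to indicate the sign of $P[u]$. It receives at most $T'$ queries and stops after $k$ positive answers.

#### 3.1.1 Construction

Fix a block size $m$ and a large absolute constant $C_1$. Set
$$
h=\ln\frac n\delta,\quad \iota=\ln\frac{nT'}\delta,\quad L=\lceil\log_2k\rceil+2,\quad \eta=\frac1{24L},\quad \xi=n^{-3},
$$
$$
\epsilon_0=\frac1{12\sqrt{kh}},\qquad \Delta(B)=\frac{C_1\iota h^2(1+B\sqrt k)}m .
$$

Take $L+1$ disjoint blocks of $m$ observations. Let $S_1,\dots,S_L$ be the empirical laws of the first $L$. The last block is the *helper*. Let $G$ be the law of $(x,a)$ when $x$ is uniform over the helper's contexts and $a\sim\pi_{\rm ref}(\cdot|x)$.

Block $\ell$ keeps a positive wealth function $W_\ell(x,a,r)$, initially $1$. It assigns to a function $f$ the price
$$
\mathsf{price}_\ell(f)\triangleq S_\ell[W_\ell f]+4G\Big[\frac{\xi\sum_rW_\ell f}{1+\xi\sum_rW_\ell}\Big].
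$$
For a query $(u,B)$ and a sign $\sigma$, put $f_\ell^\sigma=\sigma u-\frac{\ell}{4L}u^2$. We say that *test $(\ell,\sigma)$ fires* if
$$
\mathsf{price}_\ell(f_\ell^\sigma)+\frac{16B}m(\chi-\chi')\ge\ell\,\Delta(B).\tag{3.1}
$$
Here $\chi$ is a fresh Laplace variable of scale $4/\epsilon_0$. The Laplace variable $\chi'$ has scale $2/\epsilon_0$ and is redrawn only after a firing.

A query is processed in *passes*:

1. Run test $(1,+1)$. The verdict is $+1$ if it fires and $-1$ otherwise. Let $\sigma$ be the sign opposite to the verdict.
2. Run tests $(2,\sigma),\dots,(L,\sigma)$ in order, until one fires. If none fires, return the verdict.
3. If test $(\ell,\sigma)$ fires, block $\ell$ *objects*. Make the following trade and start a new pass:
$$
W_{\ell-1}\leftarrow W_{\ell-1}(1+\eta f_{\ell-1}^\sigma),\qquad
W_\ell\leftarrow W_\ell\Big(1-\frac\eta2f_\ell^\sigma\Big).\tag{3.2}
$$

Let $k_\ell$ count the firings of block $\ell$, and let $Z=\sum_{\ell\ge2}2^\ell k_\ell$. The tester aborts if $Z\ge2^L$ after a trade.

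An objection means that neighboring blocks quote different prices for nearly the same bet, and (3.2) turns the difference into a sure profit. The total profit is limited by the information that the blocks have leaked. Trades at higher blocks carry exponentially larger stakes, so block $L$ never objects and remains a valid holdout. The helper prices the regions that a block's own observations miss.

#### 3.1.2 Finite-Sample Guarantee

**Theorem 3.1 (Reusable test).** *Let $n$ exceed an absolute constant, and let $1\le m\le n$, $1\le k\le n^2$ and $\delta\in(0,1/2)$. Put $\tau(B)=(L+1)\Delta(B)$. For any adaptive choice of queries, with probability at least $1-\delta$ the tester does not abort, and every answer satisfies*
$$
+1\ \Longrightarrow\ P[u+u^2/2]\ge-\tau(B),\qquad
-1\ \Longrightarrow\ P[u-u^2/2]\le\tau(B).
$$

The factor $\sqrt k$ multiplies only $B$. The second moment of the query incurs no such factor, and negative answers cost only a logarithm.

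### 3.2 Pessimism via Arbitrage between Blocks (PAB)

PAB runs one tester for each $\gamma\in\{2^{-1},\dots,2^{-J}\}$, where $J=\lceil\log_2n\rceil$. The testers use disjoint data and independent noise, and each has confidence parameter $\delta/J$. They share the largest block size $m$ for which all their blocks fit in the log.

Tester $\gamma$ has *rungs* $\nu=(1+\gamma)^i/(2n)\le1$, for $i\ge0$, and starts below the lowest one. Its budget $k$ is the smaller of $T$ and its number of rungs, and $T'=Tn^3$.

For a rung $\nu$ and powers of two $s,M\in[1/n,n]$ with $\nu\le M\le s/2$, define the query
$$
y=\frac{(Y^{\pi_t}\wedge M)-\nu}{s},\qquad u=y-2y^2,\qquad B=\frac{2\bar M}s.\tag{3.3}
$$
In the general model, $\bar M=M$. In the bandit model, $\bar M=M\wedge2$, and the score uses rounded rewards. Call the query *admissible* if $s\,\tau(B)\le\gamma\nu$.

When $\pi_t$ arrives, each tester scans the rungs above its current position, from the top down, and asks the admissible queries. At the first positive answer, it moves to that rung $\nu$, gives $\pi_t$ the certificate $(1-\gamma)\nu$, and ends its scan. The leader is the policy with the largest certificate so far, starting from $\pi_1$ with certificate zero.

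Let
$$
\Lambda\triangleq C\ln(nT/\delta)\ln^6(n/\delta)
$$
with $C$ sufficiently large. If $n<\Lambda$, PAB simply keeps its initial leader and certificate.

**Theorem 3.2 (Selection).** *Let $n\ge2$ and $\delta\in(0,1/2)$. In the general model, for every $P$ and every proposer, the following holds with probability at least $1-\delta$. For all $t\le T$, we have $\mu(\hat\pi_t)\ge\hat\nu_t$. Moreover, for every $\pi\in\{\pi_1,\dots,\pi_t\}$ with $\mu(\pi)\ge1/n$,*
$$
\mu(\pi)-\hat\nu_t\le50\big\{\rho_{n/\Lambda}(Y^\pi)+\kappa_{n/\Lambda,T}(Y^\pi)\big\}.
$$

Against the excluded policies, the regret is below $1/n$ anyway. PAB takes only $n,T,\delta$ as parameters and runs in polynomial time. In the general model, it reads only the scores of the proposals on the log.

**Theorem 3.3 (Contextual bandits).** *In the bandit model, the conclusion of Theorem 3.2 holds for every proposed $\pi$, with the bound*
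$$
\mu(\pi)-\hat\nu_t\le50\Big\{\rho_{n/\Lambda}(Y^\pi)+\Big(\frac{\Lambda\sqrt T}{n}\wedge\Big(\frac\Lambda n\Big)^{2/3}\Big)\Big\}.
$$
*In particular, the regret is $\tilde O\big(\sqrt{\mathbb V[Y^\pi]/n}+n^{-2/3}\big)$.*

The last statement follows from $\mathsf v(s)\le2\mathbb V[Y]/s$ for $s\ge2\mu$, which gives $\rho_n\le\sqrt{8\mathbb V[Y]/n}+2\mu/n$. Neither theorem involves a policy class, so the proposer can be any search procedure.

## 4. The Price of Reuse

A single-policy guarantee is a promise about the comparator's score distribution. The next theorem therefore prescribes that distribution exactly, up to a rescaling by at most two. It is proved in Appendix C.

**Theorem 4.1 (Lower bound for every law).** *Let $Y\ge0$ have mean in $(0,1]$, and let $n\ge1$ and $T\ge2$. For every selector in the general model, there are a law $P$ and a proposer for which the following occurs with probability at least $1/7$. At some round $t$, a proposal $\pi\in\{\pi_1,\dots,\pi_t\}$ has score distributed as $cY$ for some $c\in[1/2,1]$, and*
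$$
\mu(\pi)-\mu(\hat\pi_t)\ge10^{-5}\big\{\rho_n(Y)+\kappa_{n,T}(Y)\big\}.
$$
*The selector may know the law of $Y$ and the full description of each proposal. For $T=2$, the proposer is nonadaptive.*

Replacing $n$ by $n/\Lambda$ increases either functional by a factor of at most $\Lambda$. Hence Theorems 3.2 and 4.1 match up to logarithms for every law with mean at least $2/n$.

**Proposition 4.2 (Where the price is paid).** *The lower bound $10^{-5}\kappa_{n,T}(Y)$ holds in each of these settings:*

1. *two-step Markov decision processes, with the behavior policy and all proposals known;*
2. *contextual bandits, when the selector observes only importance-weighted rewards;*
3. *the bandit model of Theorem 3.3, for $Y\equiv1$.*

*The action sets are finite whenever $Y$ has finite support.*

**Polynomial tails.** For $T\ge n^{2/3}$ and $M\ge\mu$, the second term in $\zeta_n(M)$ is the smaller one. With tail index $p$, we have $\mathsf t(M)\asymp M^{1-p}$ and $\mathsf v(s)\asymp s^{1-(p\wedge2)}$, apart from a logarithm at $p=2$. Balancing terms gives Table 1. The exponent $2(p-1)/(3p-1)$ reaches $1/2$ exactly at $p=3$.

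**Bounded variance.** Suppose $\mathbb V[Y]\le V$. Since $\mathsf t(\mu+d)\le V/(4d)$, taking $d=V^{3/5}n^{2/5}$ gives
$$
\kappa_{n,T}(Y)\le2(V/n)^{2/5}+n^{-2/3}.
$$
Conversely, let $1\le V\le n/32$, $T\ge n^{2/3}$ and $\alpha=(V/n)^{2/5}$. The score
$$
Y=\tfrac14+(V/\alpha)\,\mathrm{Bernoulli}(\alpha^2/V)
$$
has variance at most $V$. For $M\le V/(2\alpha)$ we have $\mathsf t(M)\ge\alpha/2$, and for larger $M$ we have $\zeta_n(M)\ge\alpha/4$. The optimal regret is therefore $\tilde\Theta((V/n)^{2/5})$.

By Proposition 4.2, no score-based modification of PUB or logarithmic smoothing can keep the square-root rate under reuse. Theorem 3.3 keeps it by using counterfactual action probabilities, and that remedy stops working at horizon two.

## 5. Conclusion

The optimal regret from a reused log is, up to logarithms, the fixed-candidate regret plus a term for value carried by rare events. We have not optimized the constants or logarithms, and PAB as stated is not a practical procedure. The lower bound concerns leaders chosen from the proposals and a proposer who knows the environment. Against selectors that read the proposals, it also uses observations with up to $T$ key bits. The optimal rate for low-dimensional trajectories remains to be determined.

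## References

- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
- A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. ICML, 2015.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT, 2017.
- G. Gabbianelli, G. Neu and M. Papini. Importance-weighted offline learning done right. ALT, 2024.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- M. Hardt. Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733, 2017.
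- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
- J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
- J. J. Ryu, J. Kwon, B. Koppe and K.-S. Jun. Improved offline contextual bandits with second-order bounds: Betting and freezing. COLT, 2025.
- O. Sakhi, I. Aouali, P. Alquier and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS, 2024.
- T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
- G. Tardos. Optimal probabilistic fingerprint codes. STOC, 2003.

## Appendix A. Related Work

**Single-Policy Guarantees Without Reuse.** Gabbianelli et al. (2024) and Sakhi et al. (2024) bound regret without bounded weights. Ryu et al. (2025) obtain the centered, tuning-free guarantee that is our starting point. Ming et al. (2026) remove the $\ln n$ penalty from the underlying betting test at a fixed sample size. The selection guarantees in this line require a candidate class fixed in advance.

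**Reuse With Bounded Scores.** Blum and Hardt (2015) introduced leaderboards that report only substantial improvements. Hardt (2017) added the sparse vector technique and obtained error $\tilde O(n^{-2/5})$. Our rungs follow these works.

The closest result to our tester is that of Gribelyuk et al. (2026). They answer $k$ bounded queries to accuracy $\alpha$ with $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples, improving on Bassily et al. (2016). A hierarchy of blocks in which corrections grow rarer toward the top appears in their work, and we claim no priority for it. For scores truncated at $M$, their bound gives error $\tilde O(M/\sqrt n+M\sqrt T/n)$. Theorem 3.1 replaces the first range factor by a second moment, charges polynomially only for positive answers, and averages the remaining range factor over known action probabilities.

We also use multiplicative corrections (Hardt and Rothblum, 2010) and transcript counting (Dwork et al., 2015). Lemma B.2 is a variant of the standard resampling argument for private generalization.

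**Reuse With Unbounded Scores.** Feldman and Steinke (2017) obtain error $\tilde O(\sqrt{V\sqrt k/n})$ for $k$ queries of variance $V$. Substituting $k=1/\alpha$ anticipates the upper exponent $2/5$. That calculation gives neither optimality nor the dependence on the whole score distribution.

**Lower Bounds.** Our attack uses interactive fingerprinting (Steinke and Ullman, 2015), the arcsine law (Tardos, 2003), one-time pads (Hardt and Ullman, 2014), and a rising baseline (Hardt, 2017). The additional step is to place the code on a rare, valuable event while keeping the comparator's law exactly prescribed.

## Appendix B. Deferred Proofs for Adaptive Off-Policy Selection

### B.1 Proof of Theorem 3.1 (Reusable Test)

We use the two lemmas of Appendix B.3 and two results from Dwork and Roth (2014).

- **Sparse vector (their Theorem 3.23).** Add independent Laplace noise of scale $4/\epsilon_0$ to adaptively chosen statistics of sensitivity one. Compare them with a threshold perturbed once by Laplace noise of scale $2/\epsilon_0$, and stop at the first exceedance. The sequence of outcomes is $\epsilon_0$-differentially private.
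- **Composition (their Theorem 3.20).** For every $\delta_0>0$, an adaptive composition of $K$ such mechanisms is $(\epsilon,\delta_0)$-differentially private, with $\epsilon=\epsilon_0\sqrt{2K\ln(1/\delta_0)}+K\epsilon_0(e^{\epsilon_0}-1)$.

Fix the coins of the party asking the queries. In Steps 3 and 4, wealths and counts are taken at the end of the run, whether or not it aborts. Constants $C$ do not depend on $C_1$.

**Step 1: Counts and noise.** We have $4k\le2^L<8k$ and $L\le4h$. Each objection adds at least $4$ to $Z$, so there are at most $2k$ objections and at most $T_0=T'+2k$ passes. Each firing of block 1 leads to a positive answer or an objection. Thus
$$
k_1\le k+Z/4,\tag{B.1}
$$
and there are at most $5k$ firings in total.

By a union bound, with probability at least $1-\delta/4$ every Laplace variable has magnitude at most $C\iota\sqrt{kh}$. For large $C_1$, the noise term in (3.1) is then always at most $\Delta(B)/4$ in magnitude.

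**Step 2: Each trade is an arbitrage.** We claim that, pointwise and at all times,
$$
\sum_{\ell=1}^L2^\ell\ln W_\ell\ge0.\tag{B.2}
$$
We have $|f_\ell^\sigma|\le2|u|$ and $f_{\ell-1}^\sigma-f_\ell^\sigma=6\eta u^2$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$
\ln(1+\eta f_{\ell-1}^\sigma)+2\ln\Big(1-\frac\eta2f_\ell^\sigma\Big)\ge6\eta^2u^2-4\eta^2u^2-2\eta^2u^2=0.
$$
This proves (B.2).

Define the cost of block $\ell$ and the potential by
$$
F_\ell(W)=S_\ell[W]-1+4G\Big[\ln\Big(1+\xi\sum_rW\Big)\Big],\qquad
\Phi=\sum_\ell2^\ell F_\ell(W_\ell).
$$
Concavity gives $F_\ell(W_\ell(1+f))\le F_\ell(W_\ell)+\mathsf{price}_\ell(f)$ for $f>-1$.

Suppose block $\ell$ objects, and write $\Delta=\Delta(B)$. On the event of Step 1,
$$
\mathsf{price}_\ell(f_\ell^\sigma)\ge(\ell-\tfrac14)\Delta,\qquad
\mathsf{price}_{\ell-1}(f_{\ell-1}^\sigma)\le(\ell-\tfrac34)\Delta.
$$
The second inequality holds because test $(\ell-1,\sigma)$ did not fire, unless $\ell=2$ and $\sigma=-1$. In that case $\mathsf{price}_1(f_1^{+})>0$. Since $f_1^++f_1^-\le0$ and prices are positive linear functionals, $\mathsf{price}_1(f_1^-)<0$, which suffices.

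The trade therefore lowers $\Phi$ by at least $2^\ell\eta\Delta/4$. Initially $F_\ell(1)\le4\xi|\mathcal R|\le4/m$. Using $\eta\ge1/(96h)$, we obtain
$$
\Phi\le\frac{8\cdot2^L}m-\frac{C_1\iota h}{384m}Z.\tag{B.3}
$$

**Step 3: Leakage limits the profit.** Let $H=\ln(1/\xi)$ and
$$
g_\ell(x)=\sum_a\pi_{\rm ref}(a|x)\ln\Big(1+\xi\sum_rW_\ell(x,a,r)\Big).
$$
Since $(\ln W_\ell-H)_+\le\ln(1+\xi\sum_rW_\ell)$,
$$
P[\ln W_\ell]\le P[(\ln W_\ell)\wedge H]+P[g_\ell].\tag{B.4}
$$

For the first term, condition on all the noise and on every block except $\ell$. The whole run is then determined by the set of passes in which block $\ell$ fires. Each possible set yields a final wealth that does not depend on block $\ell$, and there are at most $T_0^j$ sets of size $j$.

Apply Lemma B.1 to each such wealth with $b=(j+1)\ln(8LT_0/\delta)$, and sum the failure probabilities. With probability at least $1-\delta/4$, for every $\ell$,
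$$
P[(\ln W_\ell)\wedge H]\le S_\ell[W_\ell]-1+\frac{C\iota h(1+k_\ell)}m.\tag{B.5}
$$

For the second term, condition on blocks $1,\dots,L$. One helper context contributes at most $8B/m$ in magnitude to $\mathsf{price}_\ell(f_\ell^\sigma)$. Hence $\mathsf{price}_\ell(f_\ell^\sigma)-\ell\Delta(B)$, divided by $16B/m$, has sensitivity one. The tests form at most $6k$ sparse vector runs. With $\delta_0=\delta/n^3$, composition gives $\epsilon\le\frac12+\frac1{12}<\ln2$.

The wealths are determined by the test outcomes. A trade multiplies a wealth by at most $e$, so $0\le g_\ell\le1+k_\ell+k_{\ell+1}$, where $k_{L+1}=0$. Apply Lemma B.2 to $g_\ell/(1+k_\ell+k_{\ell+1})$ with $j=\lceil\log_2(n^3/\delta)\rceil$. With probability at least $1-\delta/4$, for every $\ell$,
$$
P[g_\ell]\le4G[g_\ell]+\frac{Ch(1+k_\ell+k_{\ell+1})}m.\tag{B.6}
$$

Combining (B.4)–(B.6) gives
$$
F_\ell(W_\ell)\ge P[\ln W_\ell]-\frac{C\iota h(1+k_\ell+k_{\ell+1})}m.
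$$
Multiply by $2^\ell$ and sum. By (B.1) and (B.2),
$$
\Phi\ge-\frac{C\iota h}m\,(3\cdot2^L+2Z).\tag{B.7}
$$

**Step 4: The top block never objects.** Inequalities (B.3) and (B.7) give $C_1Z\le C(2^L+Z)$. For large $C_1$, this forces $Z<2^L$. So the tester does not abort, $k_L=0$, and $W_L\equiv1$.

**Step 5: Accuracy.** Consider the run in which block $L$ is forbidden to fire. Its queries are independent of that block. Since $|f_L^\sigma|\le2|u|$, Bernstein's inequality and a union bound give, with probability at least $1-\delta/4$,
$$
S_L[f_L^\sigma]\ge P[f_L^\sigma]-\tfrac14P[u^2]-C\iota/m
$$
for all its queries and both signs.

On the events above, the actual run is this run. Also $|\mathsf{price}_L(f_L^\sigma)-S_L[f_L^\sigma]|\le8/m$. Whenever a verdict is returned, test $(L,\sigma)$ has not fired for the opposite sign $\sigma$. Therefore
$$
\sigma P[u]-\tfrac12P[u^2]\le(L+\tfrac14)\Delta(B)+C\iota/m\le\tau(B).\qquad\blacksquare
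$$

### B.2 Proof of Theorems 3.2 and 3.3 (Regret Analysis for PAB)

If $n<\Lambda$, then $\rho_{n/\Lambda}\ge2\mu$ and both bounds are trivial. Assume $n\ge\Lambda$.

Tester $\gamma$ has at most $3\ln(2n)/\gamma\le n^2$ rungs and receives at most $Tn^3$ queries. Its block size is at least $n/(C\ln^2n)$. Hence
$$
\tau(B)\le\frac{\Lambda_0(1+B\sqrt k)}n,\qquad \Lambda_0=C\ln(nT/\delta)\ln^5(n/\delta).
$$

In (3.3), $|y|\le M/s\le1/2$, so $|u|\le2|y|\le1$. In the bandit model, the importance weight has conditional mean at most one, so also $\sum_a\pi_{\rm ref}(a|x)\max_r|y|\le(1+\nu)/s\le2/s$. Thus $B$ is valid in both models.

From the viewpoint of one tester, the other testers are part of the party asking the queries. With probability at least $1-\delta$, Theorem 3.1 therefore holds for all of them. We work on this event and use
$$
u+u^2/2\le y,\qquad u-u^2/2\ge y-4y^2.\tag{B.8}
$$

**Certificates are valid.** A positive answer gives $P[y]\ge-\tau(B)$. Truncation and rounding only reduce the score, so $\mu(\pi_t)\ge\nu-s\tau(B)\ge(1-\gamma)\nu$.

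**Certificates are large.** Fix a proposal with score $Y$ and mean $\mu\ge1/n$. Let $n'=n/\Lambda$, and take any $s_0\ge2\mu$. In the general model, take any $M_0\ge\mu$ and set
$$
\alpha=\mathsf v(s_0)+s_0/n'+\mathsf t(M_0)+\zeta_{n'}(M_0).
$$
In the bandit model, take $M_0=1$ and omit $\mathsf t(M_0)$, here and below. We show that the certificate is at least $\mu-50\alpha$ once this proposal has been processed. We may assume $\alpha\le\mu/50$.

Choose the following parameters.

- Let $\gamma$ be dyadic with $\alpha\le\gamma\mu<2\alpha$. It is available because $\alpha/\mu\ge2/n$.
- Let $\nu$ be the largest rung of tester $\gamma$ not exceeding $\mu-23\alpha$. Then $\nu>\mu-25\alpha\ge\mu/2$.
- Let $s\in[4s_0,8s_0)$ be a power of two. We have $s\le n$, because $s_0\le n'\alpha$.
- In the general model, let $M$ be the smaller of $s/2$ and the least power of two that is at least $M_0$. In the bandit model, let $M=s/2$.

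Then $\mu\le M\le s/2$, $\bar M\le2M_0$ and $k\le3\ln(2n)\,(T\wedge(\mu/\alpha))$. By (2.1),
$$
s\tau(B)\le\frac{\Lambda_0}n\big(s+2\bar M\sqrt k\big)\le\frac{\Lambda_0}\Lambda\Big(8+4\sqrt{3\ln(2n)}\Big)\alpha\le\frac\alpha2\le\gamma\nu.
$$
So the query is admissible.

Suppose it receives a negative answer. By (B.8),
$$
\mathbb E[Y\wedge M]-\nu\le\frac4s\,\mathbb E\big[((Y\wedge M)-\nu)^2\big]+\alpha.\tag{B.9}
$$
In the bandit model, the last term also covers rounding. Rounding changes the score by at most $1/n$ in mean absolute value, and $y-4y^2$ is $5$-Lipschitz on $[-1/2,1/2]$. The resulting error is at most $5/n\le\zeta_{n'}(1)/2\le\alpha/2$.

If $Y>s/2$, then $Y-\mu\ge s_0$. This gives $\mathsf t(s/2)\le2\mathsf v(s_0)$, and so
$$
\mu-\mathbb E[Y\wedge M]\le\mathsf t(M_0)+2\mathsf v(s_0).
$$
Next, $|(Y\wedge M)-\mu|\le|Y-\mu|\wedge(s/2)$. Considering separately whether $|Y-\mu|\le s/2$ gives
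$$
\frac{((Y\wedge M)-\mu)^2}s\le\frac{(Y-\mu)^2}{s_0+Y-\mu}.
$$
Substituting both bounds into (B.9),
$$
\mu-\nu\le\mathsf t(M_0)+10\mathsf v(s_0)+\frac{8(\mu-\nu)^2}s+\alpha\le11\alpha+\frac{\mu-\nu}2.
$$
The last step uses $s\ge8\mu$ and $\mu-\nu\le\mu/2$. Thus $\mu-\nu\le22\alpha$, contradicting the choice of $\nu$.

The tester spends at most one positive answer per proposal and per rung. It is therefore still running when the proposal arrives, unless it is already at its top rung. In either case, it ends the round at a rung no lower than $\nu$. The certificate is then at least $(1-\gamma)\nu\ge\mu-27\alpha$, and it never decreases.

Taking infima over $s_0$ and $M_0$ proves Theorem 3.2. Theorem 3.3 follows by using $\mu\le1$ in $\zeta_{n'}(1)$. Its bound exceeds $1/n$, so it also covers $\mu<1/n$. $\blacksquare$

### B.3 Technical Lemmas

**Lemma B.1.** *Let $S$ be the empirical law of $m$ independent draws from $P$. Let $W$ be a fixed function bounded below by a positive constant, and let $H\ge1$. With probability at least $1-e^{-b}$,*
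$$
S[W]-1\ge P[(\ln W)\wedge H]-2Hb/m.
$$

*Proof.* Let $\theta=1/(2H)$. The function $z\mapsto\theta(e^z-1)+\ln(1-\theta z)$ vanishes at zero and has derivative $\theta(e^z-(1-\theta z)^{-1})$. The derivative is nonpositive for $z\le0$. It is nonnegative on $[0,H]$, where $(1-\theta z)^{-1}\le e^{2\theta z}\le e^z$. Hence
$$
e^{-\theta(w-1)}\le1-\theta\big((\ln w)\wedge H\big)
$$
for $0<w\le e^H$, and for larger $w$ by monotonicity. Taking expectations,
$$
P[e^{-\theta(W-1)}]\le\exp\big(-\theta P[(\ln W)\wedge H]\big).
$$
Apply Markov's inequality to the product over the $m$ draws. $\blacksquare$

**Lemma B.2.** *Suppose a $(\ln2,\delta_0)$-differentially private algorithm maps independent draws $x_1,\dots,x_m\sim P$ to a function $g$ with values in $[0,1]$. For every integer $j\ge1$,*
$$
\mathbb P\Big(mP[g]>4\sum_ig(x_i)+4j\Big)\le m(2^{-j}+2\delta_0).
$$

*Proof.* For $j\ge0$, let $E_j$ be the displayed event and let $a_j=\mathbb E[mP[g]\mathbf 1_{E_j}]$. With independent copies $x_i'$,
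$$
a_j=\sum_i\mathbb E[g(x_i')\mathbf 1_{E_j}].
$$
For fixed $g$, replacing $x_i$ by $x_i'$ changes $4\sum_lg(x_l)$ by at most $4$. So $E_j$ implies $E_{j-1}$ for the modified sample. Apply privacy to make the same replacement in the algorithm's input. For $j\ge1$, this gives
$$
a_j\le2\,\mathbb E\Big[\sum_ig(x_i)\mathbf 1_{E_{j-1}}\Big]+m\delta_0\le\frac{a_{j-1}}2+m\delta_0.
$$
Finally, $a_0\le m$ and $\mathbb P(E_j)\le a_j$ for $j\ge1$. $\blacksquare$

## Appendix C. Deferred Proofs for the Price of Reuse

### C.1 Proof of Theorem 4.1 (Lower Bound for Every Law)

Write $\rho=\rho_n(Y)$ and $\kappa=\kappa_{n,T}(Y)$. Steps 1–4 force regret $\kappa/12800$, which proves the theorem when $\rho\le4\kappa$. Step 5 treats the other case.

**Step 1: A rare, valuable event.** The function $\mathsf t$ is continuous and nonincreasing with $\mathsf t(0)=\mu$, while $\zeta_n$ increases continuously from zero to infinity. Let $M_0>0$ solve $\mathsf t(M_0)=\zeta_n(M_0)$. Set
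$$
M=\max\{M_0,\mu\},\qquad \alpha=\zeta_n(M),\qquad \gamma=\frac{\alpha}{800\mu}.
$$
Then $\mathsf t(M)\le\alpha$, so $\kappa\le2\alpha$. Also $\alpha\le\mu$.

We construct a flag $e\in\{0,1\}$, jointly distributed with $Y$, such that
$$
\mathbb E[Ye]=\gamma\mu,\qquad q\triangleq\mathbb P(e=1)\le\gamma\mu/M.
$$
If $M_0\ge\mu$, the event $\{Y>M\}$ carries value at least $\alpha$, and we thin it independently. Otherwise, we take $e\sim\mathrm{Bernoulli}(\gamma)$ independently of $Y$.

Let $k=\lfloor(T\wedge\gamma^{-1})/2\rfloor$, so that $k\ge(T\wedge(\mu/\alpha))/4$. By equality in (2.1),
$$
nq\le\frac1{800}\sqrt{T\wedge\frac\mu\alpha}\le\frac{\sqrt k}{400}.\tag{C.1}
$$

**Step 2: Environment and proposals.** Let $N=400n$, and draw independent uniform keys $K_1,\dots,K_N\in\{0,1\}^k$. An observation contains $(Y,e)$. If $e=1$, it also contains an independent uniform index $i\in\{1,\dots,N\}$ and its key $K_i$. Let $I$ be the set of indices in the log. Then $|I|\le n$ and $\mathbb E|I|\le nq$.

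The proposer knows the keys and keeps a tally $U_i$ for each index, initially zero. An index is *active* until its tally exceeds $20\sqrt k$. In stage $j=1,\dots,k$, the proposer does the following.

1. Draw $p_j$. With probability $1/3$ each, it is $0$, it is $1$, or it has density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$.
2. Draw independent $X_{ij}\sim\mathrm{Bernoulli}(p_j)$ for all $i$. Let $\tilde X_{ij}=X_{ij}$ for active indices and $\tilde X_{ij}=1$ for the others.
3. With $c_j=(1-\gamma)^{k-j}$, propose the two scores
$$
A_j=(1-\gamma/2)c_jY,\qquad B_j=c_jY\big(1-e(1-\tilde X_{ij})\big).
$$
The score $B_j$ is described by the table $(\tilde X_{ij}\oplus K_i[j])_{i\le N}$. It decodes its entry using the key in the observation.
4. Let $b_j=1$ if $B_j$ is now the leader, and $b_j=0$ otherwise. Add $b_jz_{ij}$ to each active tally, where
$$
z_{ij}=\frac{X_{ij}-p_j}{\sqrt{p_j(1-p_j)}}\quad\text{if }0<p_j<1,\qquad z_{ij}=0\quad\text{otherwise}.
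$$

This uses $2k\le T$ proposals. All scale factors lie between $(1-\gamma)^k\ge1/2$ and $1$.

**Step 3: The selector cannot track $p_j$.** Condition on the log and on all earlier stages. For $i\notin I$, the table entry is uniform and independent of $p_j$ and the bits $X_{\cdot j}$. Thus $b_j$ depends on the current draw only through the bits of the active indices in $I$. Call this set $I_j$.

It follows that $\varphi_j(p)\triangleq\mathbb E[b_j\mid p_j=p]$, under this conditioning, is a polynomial. Differentiating the Bernoulli likelihood gives
$$
\mathbb E\Big[b_j\sum_{i\in I_j}(X_{ij}-p)\ \Big|\ p_j=p\Big]=p(1-p)\varphi_j'(p).
$$
Integrating over $p_j$ and summing over stages,
$$
\mathbb E\sum_{i\in I}U_i=\frac1{3\pi}\sum_{j=1}^k\mathbb E[\varphi_j(1)-\varphi_j(0)].\tag{C.2}
$$

A final tally is at most $20\sqrt k+\max_j|z_{ij}|$. The variables $z_{ij}$ are independent of $I$ and have second moment at most one, so $\mathbb E\max_j|z_{ij}|\le\sqrt k$. By (C.1), the left side of (C.2) is at most $21k/400$. Since $63\pi/400<1/2$, some stage $j$ has $\mathbb E[\varphi_j(1)-\varphi_j(0)]\le1/2$. At that stage,
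$$
\mathbb P(p_j=1,\,b_j=0)+\mathbb P(p_j=0,\,b_j=1)\ge1/6.\tag{C.3}
$$

**Step 4: Each error causes regret.** For $i\notin I$, the tally is a martingale whose increments have second moment at most one. By the maximal inequality, it becomes inactive with probability at most $1/400$. Also $|I|/N\le1/400$. Markov's inequality shows that, with probability at least $49/50$, at least three quarters of the indices remain active throughout.

Consider the two errors in (C.3).

- If $p_j=1$, then $B_j=c_jY$ almost surely. Every other proposal so far has value at most $(1-\gamma/2)c_j\mu$. So $b_j=0$ costs at least $\gamma\mu/4$ against $B_j$.
- If $p_j=0$ and at least three quarters of the indices are active, then $B_j$ has value at most $(1-3\gamma/4)c_j\mu$. So $b_j=1$ costs at least $\gamma\mu/8$ against $A_j$.

In both cases, the comparator is an exact rescaling of $Y$. With probability at least $1/6-1/50>1/7$, the regret is at least $\gamma\mu/8\ge\kappa/12800$. By averaging, some fixed choice of keys has the same property.

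**Step 5: The case $\rho>4\kappa$.** Since $\kappa\ge\zeta_n(\mu)\ge\mu/n$, we have $\rho>4\mu/n$, and hence $\mathsf v(2\mu)>2\mu/n$. The function $\mathsf v$ is continuous and nonincreasing, so some $s>2\mu$ satisfies $\mathsf v(s)=s/n$. For this $s$, $\rho\le2\mathsf v(s)$.

Let $g=(Y-\mu)/(s+Y-\mu)\in[-1,1]$. Let $Q$ have density $1-(g-\mathbb Eg)/4\ge1/2$ with respect to the law of $Y$. Its mean is $\mu-d$, where $d=\mathsf v(s)/4\le\mu/2$. Its chi-square divergence from that law is at most
$$
\frac{\mathbb Eg^2}{16}\le\frac{\mathsf v(s)}{16(s-\mu)}\le\frac1{8n}.
$$

Let an observation be an independent pair $(Y,Y')$. In the first environment, $Y'$ has the law of $Y$. In the second, it has law $Q$. By Pinsker's inequality, the two laws of the log are within $1/4$ in total variation.

Propose $(1-d/(2\mu))Y$ and $Y'$. In one of the environments, the selector picks the worse proposal with probability at least $3/8$. The better proposal is a rescaling of $Y$ in both. The regret is $d/2\ge\rho/16\ge(\rho+\kappa)/20$. $\blacksquare$

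### C.2 Proof of Proposition 4.2 (Where the Price Is Paid)

We realize the scores of Step 2 as importance-weighted rewards. In each construction, every logged interaction has reward one. A proposal places any unused probability on a never-logged action that earns nothing.

1. Let the first action be $(Y,e)$, drawn by the behavior policy from the law in Step 1. The next state is $(i,K_i)$ if $e=1$ and is blank otherwise. There the behavior policy always plays "continue." A proposal with scale $c$ uses density $cY$ relative to the behavior policy at the first step, which is possible because $c\mu\le1$. At the second step, $A_j$ always continues, and $B_j$ continues unless it decodes a zero.
2. Use a single context and the action $(Y,e,i)$, and let a proposal's density be its score. The observed importance-weighted rewards are a function of the selector's view in Step 2, so the same bound applies.
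3. For $Y\equiv1$, let the context be the observation of Step 2. The behavior policy always plays one action, and a proposal plays that action with probability equal to its score. Here $\kappa_{n,T}=(\sqrt T/n)\wedge n^{-2/3}$. $\blacksquare$
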